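# Generalized Random Utility Models with Uniformly Assigned Types: The Posterior Number of Types Is a Denominator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior on the number of types in a generalized random utility model when all assignments of agents to types are equally likely a priori. We show that this posterior solves a Diophantine approximation problem for the population shares of the true types. Rational shares lead it to their least common denominator, so it is consistent only when the shares are equal. For almost all shares of $T\ge2$ types, it reports $N^{(T-1)/(3T-1)+o(1)}$ types from $N$ agents. When two types occur in the golden ratio, it concentrates on Fibonacci numbers. For randomly drawn shares, we obtain a limit law in terms of a random lattice. We also find the sharp threshold, of order $\log N$, at which a symmetric Dirichlet prior on the shares becomes too concentrated to count the types correctly.

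## 1 Introduction

In a generalized random utility model (GRUM) with multiple types, each agent ranks alternatives by a noisy utility that depends on her characteristics, on those of the alternatives, and on a latent type. Azari Soufiani, Diao, Lai and Parkes [1] introduced this model. They studied its identifiability and proposed a reversible jump sampler that returns a posterior on the number of types.

Their identifiability theory includes the population shares of the types as parameters, but the state of their sampler does not. It carries an assignment of agents to types, and the prior is described as uniform apart from a geometric penalty on the number of types. We take this to mean that, given the number of types, all assignments are equally likely. Other readings are treated in Remark 1. The same assignment prior appears in the no-admixture model of the STRUCTURE program [13] and in expository Bayesian mixture models [2].

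This prior permits groups of any size, but it strongly favors groups of nearly equal size. A population with shares $2/3$ and $1/3$ can therefore be described more cheaply by three types, two of which almost coincide. If the shares are irrational, no such description is exact. We ask what the posterior number of types measures in that case.

### 1.1 Our Contributions

Our main result is a variational description of the posterior (Theorem 1). Every fitted type is a near copy of a true type. The numbers of copies minimize, up to a factor $1+o(1)$, an explicit deterministic cost that trades the error of a rational approximation to the shares against its denominator. This holds for every vector of shares and every penalty of $o(N)$ per type. It covers normal and Gumbel noise, with unknown intrinsic utilities.

From this description we derive the growth rate of the number of types and its relation to continued fractions (Theorem 2). For randomly drawn shares, the posterior is asymptotically a point mass at an integer that does not depend on the sample, and we identify the limit law of that integer (Theorem 3).

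We then give the shares a symmetric Dirichlet prior with parameter asymptotic to $\theta\log N$, and determine the critical value of $\theta$ for consistency (Theorem 4). All four theorems also apply to the no-admixture model of [13] with a fixed number of loci.

### 1.2 Related work

With a fixed Dirichlet prior on the shares, the posterior number of components is consistent under identifiability conditions [12, 8]. Inconsistency is known for Dirichlet process priors [11], and for the uniform prior on all partitions in a product partition model [4].

The closest result is that of Cai, Campbell and Broderick [3]. They prove that the number of components diverges when the component family is misspecified. Their mechanism, a truth that can be approximated by the model but not represented in it, also explains why divergence occurs for irrational shares. Their theorem gives no rate and does not say which values the posterior takes. We are not aware of an earlier exact rate or limit law for such a divergence.

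Rousseau and Mengersen [14] analyze duplicated components when their number is fixed. The factor $N^{-d/4}$ for each duplicate of a $d$-dimensional component appears in their work. We need estimates that remain valid for polynomially many duplicates.

Our Lemma 1 is an analogue for rankings of an inequality of Gassiat and van Handel [6] for location mixtures. Its proof extracts moments from derivatives in the agent characteristics, as in [5, 1]. It then uses a squared polynomial that vanishes at the true types, as in [16, 17]. Our use of random lattices follows Marklof's treatment of smallest denominators [10].

## 2 Model

There are $M\ge2$ alternatives with characteristics $z_1,\dots,z_M\in\mathbb R^L$. As in [1], the vectors $\tilde z_m=z_m-z_M$ span $\mathbb R^L$. We number them so that $\tilde z_1,\dots,\tilde z_L$ is a basis. Agent $n$ has a row vector of characteristics $x_n\in\mathbb R^K$ and a type $s(n)$. She reports the ranking $\pi^n$ induced by the utilities

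$$u_{nm}=\delta_m+x_nW^{s(n)}z_m+\epsilon_{nm},\qquad \delta_M=0. \tag{1}$$

Each type has $d=KL$ parameters of its own. We assume the following.

1. The $x_n$ are i.i.d., and their support is compact with nonempty interior.
2. The shocks are i.i.d., with a positive $C^3$ density whose first three derivatives are integrable. The cdf $F$ of the difference of two shocks is real analytic. Normal and Gumbel shocks qualify.
3. The parameters $\delta$ and $W$ range over compact convex sets $\mathcal D\subset\mathbb R^{M-1}$ and $\Theta\subset\mathbb R^d$.

Write $y=(x,\pi)$, and let $f(y;\delta,W)$ be the probability of $\pi$ given $x$. For a probability measure $G$ on $\Theta$, put $f_{\delta,G}=\int f(\cdot\,;\delta,W)\,dG(W)$.

**The population.** The data $D=(y_1,\dots,y_N)$ are i.i.d. from $f_*=f_{\delta^*,G_*}$. The measure $G_*$ gives shares $\gamma_1,\dots,\gamma_T>0$ to distinct types $W_1^*,\dots,W_T^*$. The true parameters are interior points of $\mathcal D$ and $\Theta$.

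**The prior.** The number of fitted types $S\ge1$ has probability proportional to $e^{-\lambda_NS}$, where $\inf_N\lambda_N>0$ and $\lambda_N=o(N)$. A constant $\lambda_N$ gives the geometric prior of [1]. Given $S$, the parameters $\delta,W^1,\dots,W^S$ are independent and uniform, and the assignment is uniform on $\{1,\dots,S\}^N$. Summing over assignments gives the likelihood $\prod_n f_{\delta,G}(y_n)$, where $G$ puts mass $1/S$ on each $W^s$.

Partition $\Theta$ into cells $V_1,\dots,V_T$ according to the nearest true type. The *count vector* $p$ has entries $p_j=\#\{s:W^s\in V_j\}$, so that $|p|=\sum_jp_j=S$.

We say that the posterior *concentrates on* a sequence of events if their posterior probabilities tend to one in probability. Positive constants $c,C$ may depend on the model and the population, but not on $N$ or $S$.

## 3 The Posterior on the Number of Types

### 3.1 The Cost of a Count Vector

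We first exclude a null set of true parameters. The forms $\alpha_{kl}(W)=(W\tilde z_l)_k$ are linear coordinates on $\mathbb R^d$. Let $\mathcal A$ consist of these forms, together with the differences of two of them that share the index $k$ or the index $l$.

**Definition 1.** *The true parameters are **regular** if:*

(a) *$F^{(i)}(\delta_m^*-\delta_{m'}^*)\ne0$ for $m\ne m'$ and $1\le i\le 2T$;*

(b) *each $\alpha_{kl}$ takes distinct values at the true types;*

(c) *the only matrices $W$ with $\alpha(W)\in\{\alpha(W_1^*),\dots,\alpha(W_T^*)\}$ for every $\alpha\in\mathcal A$ are the true types.*

Regularity does not involve the shares. It holds for almost every $(\delta^*,W_1^*,\dots,W_T^*)$, as shown in the supplement, and we assume it throughout.

We summarize the error of a pair $(\delta,G)$ by $b(\delta,G)=(v,\eta,\mu,\Sigma)$, where $\eta=\delta-\delta^*$ and

$$v_j=G(V_j)-\gamma_j,\qquad \mu_j=\int_{V_j}(W-W_j^*)\,dG,\qquad \Sigma_j=\int_{V_j}(W-W_j^*)^{\otimes2}\,dG .$$

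This vector lies in the cone $\mathcal B$ defined by $\sum_jv_j=0$ and $\Sigma_j\succeq0$. On this cone put

$$|b|=|\eta|+\sum_j\big(|v_j|+|\mu_j|+\operatorname{tr}\Sigma_j\big),$$

and write $\Delta=|b(\delta,G)|$. For a function $g$ of $y$, let $\|g\|^2=\mathbb E_*(g/f_*)^2$.

**Lemma 1.** *For every $\delta\in\mathcal D$ and every probability measure $G$ on $\Theta$,*

$$c\Delta\le\|f_{\delta,G}-f_*\|\le C\Delta .$$

The constants do not depend on the number of atoms of $G$. This is what allows $S$ to grow with $N$.

Let $f_j=f(\cdot\,;\delta^*,W_j^*)$. For $b\in\mathcal B$, define

$$h_b=\sum_{j=1}^T\Big[v_jf_j+\gamma_j\,\eta\cdot\nabla_\delta f_j+\mu_j\cdot\nabla_Wf_j+\tfrac12\operatorname{tr}(\Sigma_j\nabla_W^2f_j)\Big],$$

$$Q(v)=\min_{\eta,\ \mu,\ \Sigma_j\succeq0}\|h_{(v,\eta,\mu,\Sigma)}\|^2 .$$

Thus $Q(v)$ measures the loss of fit caused by an error $v$ in the shares, after the other parameters have adjusted. It is positively homogeneous of degree two, and $Q(v)\asymp|v|^2$.

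Call $p$ *admissible* if its entries are positive integers and $|p|\le\sqrt N$. With $S=|p|$, define

$$\operatorname{cost}_N(p)=\frac N2\,Q\Big(\frac pS-\gamma\Big)+\operatorname{pen}_N(S),\qquad \operatorname{pen}_N(S)=\lambda_NS+\frac{dS}{4}\log\frac NS. \tag{2}$$

Let $B_N$ be the least cost of an admissible vector.

**Theorem 1.** *For every share vector $\gamma$ and every $\varepsilon>0$, the posterior concentrates on the event that $p$ is admissible, every fitted type is within $\varepsilon$ of a true type, and*

$$\operatorname{cost}_N(p)\le(1+\varepsilon)B_N .$$

All proofs are given in the supplement.

**Remark 1.** *The assignment prior is not written out in [1]. Theorems 1–3 are unchanged if it is uniform on partitions into exactly $S$ nonempty groups. If instead each individual partition receives mass proportional to $e^{-\lambda S}$ with $\lambda$ fixed, the posterior concentrates on $S\ge cN/\log N$ whatever the data are.*

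**Remark 2.** *Beyond Lemma 1, the proofs of the four theorems use two properties of $f$. Its parameter derivatives up to order three are uniformly bounded, and the $f_j$ are bounded away from zero. Section A.6 verifies these requirements for the no-admixture model.*

### 3.2 Rational and Irrational Shares

Put $\Lambda=\lambda_N+\log N$ and $\nu=N/\Lambda$. Then $\nu\to\infty$, and $\nu\sim N/\log N$ for the geometric prior. Uniformly over admissible vectors,

$$\operatorname{cost}_N(p)\asymp\Lambda\big(\nu\,|p/S-\gamma|^2+S\big). \tag{3}$$

The case of two types shows what to expect. A good fraction with denominator $S$ typically approximates a share to within $S^{-2}$. The two terms of (3) are then $\nu/S^4$ and $S$, and they balance at $S=\nu^{1/5}$.

**Theorem 2.**

(a) *If the shares are rational with least common denominator $q$, the posterior concentrates on $S=q$ and $p=q\gamma$.*

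(b) *If some share is irrational, the posterior concentrates on $k<S<\varepsilon\nu^{1/3}$ for every fixed $k$ and $\varepsilon>0$.*

(c) *If $T\ge2$, then for Lebesgue almost every $\gamma$ the posterior concentrates on*

$$S=\nu^{\frac{T-1}{3T-1}+o(1)},\qquad |p/S-\gamma|=\nu^{-\frac{T}{3T-1}+o(1)} .$$

(d) *If $T=2$ and $\gamma_1$ is irrational with bounded partial quotients, the posterior concentrates on the following event: $c\nu^{1/5}\le S\le C\nu^{1/5}$, the fraction $p_1/S$ is in lowest terms, and it is a convergent or an intermediate fraction of $\gamma_1$.*

By (a) and (b), the number of types is estimated consistently if and only if the shares are equal. For $\gamma_1=(\sqrt5-1)/2$, part (d) says that $p_2,p_1,S$ are consecutive Fibonacci numbers.

Part (c) shows that merging duplicate types afterwards does not remove the damage. The merged mixing weights $p_j/S$ converge more slowly than $N^{-1/2}$.

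**Remark 3.** *The exponent in (b) is optimal. If $T=2$, $\lambda_N$ is constant and $\gamma_1$ is a Liouville number, the posterior concentrates on $S=N^{1/3-o(1)}$ along a subsequence.*

### 3.3 A Limit Law

Let $T\ge2$, and let $\mathcal L$ be a random lattice of covolume one in $\mathbb R\times\mathbb R^{T-1}$, drawn from the Haar probability measure. We identify $\omega\in\mathbb R^{T-1}$ with its completion to a vector of sum zero in $\mathbb R^T$. Writing $Q_\gamma$ to show the dependence on the shares, put

$$\Phi_\gamma(\sigma,\omega)=\frac{Q_\gamma(\omega)}{2\sigma^2}+\frac{dT}{2(3T-1)}\,\sigma,\qquad\sigma>0 .$$

**Theorem 3.** *Let $\lambda_N$ be constant, and let $\gamma$ be drawn from any density on the simplex. Let $\hat p_N(\gamma)$ minimize (2). Then $\Pr(p=\hat p_N(\gamma)\mid D)\to1$ in probability over the shares and the data.*

*Moreover, with $R=(N/\log N)^{(T-1)/(3T-1)}$,*

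$$\left(\frac{|\hat p_N|}{R},\ R^{\frac T{T-1}}\Big(\frac{\hat p_N}{|\hat p_N|}-\gamma\Big)\right)\ \Longrightarrow\ \Big(\sigma_*,\ \frac{\omega_*}{\sigma_*}\Big).$$

*Here $\mathcal L$ is independent of $\gamma$, and $(\sigma_*,\omega_*)$ is the almost surely unique minimizer of $\Phi_\gamma$ over the points of $\mathcal L$ with $\sigma>0$.*

Two independent studies of the same large size will therefore usually report the same incorrect number of types, each with posterior probability close to one.

## 4 Dirichlet Shares and Consistency

We now draw shares $(w_1,\dots,w_S)$ from a Dirichlet$(a_N,\dots,a_N)$ prior and assign agents independently according to them. Uniform assignment is the limit $a_N=\infty$. For vectors of positive integers, define

$$H(p)=\sum_jp_j\log\frac{p_j}{|p|\gamma_j},\qquad \theta^*=\frac d4\,\inf_{p:\,H(p)<H(\mathbf 1)}\ \frac{|p|-T}{H(\mathbf 1)-H(p)},$$

where $\mathbf 1=(1,\dots,1)$ and $\inf\emptyset=\infty$.

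**Theorem 4.** *Let $\lambda_N$ be constant, $a_N\ge d$, and $a_N/\log N\to\theta\in[0,\infty)$. The posterior concentrates on the minimizers of*

$$J_\theta(p)=\theta H(p)+\frac d4|p| .$$

*In particular, $\Pr(S=T\mid D)$ tends in probability to one if $\theta<\theta^*$, and to zero if $\theta>\theta^*$. The threshold is positive, and it is finite exactly when the shares are unequal.*

The threshold depends only on $d$ and the shares. For example, take $\gamma=(0.9,0.1)$. Then $H(1,1)\approx1.022$, $H(2,1)\approx0.604$ and $H(3,1)\approx0.369$. The infimum is attained at $p=(2,1)$, and $\theta^*\approx0.60\,d$.

## 5 Conclusions

Under uniform assignment, the posterior number of types is the denominator of a rational approximation to the population shares. No penalty of $o(N)$ per type corrects this. Consistency is restored by giving the shares a Dirichlet prior with $d\le a_N=o(\log N)$.

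Our results concern the exact posterior as $N\to\infty$. They do not address the mixing of any sampler, and they do not contradict the coverage experiments with 200 agents in [1]. Theorem 1 also does not separate count vectors whose costs have ratio tending to one. We leave open whether the continued fraction statement in Theorem 2(d) holds for every irrational share.

---

# Supplementary Material

## A Proofs

### A.1 On Regularity and Lemma 1

**Regularity is generic.** Since $F$ is analytic and is not a polynomial, each of its derivatives has isolated zeros. Hence (a) holds almost everywhere, and so does (b).

Suppose that (b) holds and that $W$ satisfies the membership conditions in (c). Each coordinate of $W$ agrees with exactly one true type. If $W$ is not a true type, then two coordinates $\alpha,\alpha'$ that share an index agree with different types $i\ne j$. Since $\alpha-\alpha'\in\mathcal A$, there is an $h$ with

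$$\alpha(W_i^*)-\alpha'(W_j^*)=\alpha(W_h^*)-\alpha'(W_h^*).$$

This is one of finitely many nontrivial linear equations in the true types. So (c) also holds almost everywhere.

**A Taylor expansion.** As a function of the mean utilities, a ranking probability is a convolution of an indicator with the joint density of the shocks. Thus $f$ is $C^3$ in the parameters, with uniformly bounded derivatives. It is bounded below by positivity and compactness.

With $\xi=W-W_j^*$ on $V_j$, Taylor's formula gives

$$\begin{aligned}f_{\delta,G}-f_*={}&\int\!\!\int_0^1\eta\cdot\nabla_\delta f(\cdot\,;\delta^*+t\eta,W)\,dt\,dG+\sum_j\big(v_jf_j+\mu_j\cdot\nabla_Wf_j\big)\\&+\sum_j\int_{V_j}\!\int_0^1(1-t)\,\nabla_W^2f(\cdot\,;\delta^*,W_j^*+t\xi)[\xi,\xi]\,dt\,dG .\end{aligned} \tag{4}$$

The right side integrates partial derivatives of $f$ of order at most two against a signed measure of total variation at most $C\Delta$. If $G$ is supported within distance $\rho$ of the true types, then (4) also yields

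$$\sup_y\big|f_{\delta,G}-f_*-h_{b(\delta,G)}\big|\le C\Delta(\Delta+\rho). \tag{5}$$

*Proof of Lemma 1.* The upper bound follows from (4). Suppose that the lower bound fails. Then there is a sequence of pairs $(\delta,G)$ with $\Delta>0$ and $\|f_{\delta,G}-f_*\|=o(\Delta)$.

Fix $m\ne m'$. Put $z=z_m-z_{m'}$, $a=\delta_m-\delta_{m'}$ and $a^*=\delta_m^*-\delta_{m'}^*$. Summing over the rankings that place $m$ above $m'$ shows that

$$g(x)=\frac1\Delta\Big[\int F(a+xWz)\,dG-\int F(a^*+xWz)\,dG_*\Big]$$

tends to zero in $L^2$ of the law of $x$.

Take a real ball containing the origin and the support of $x$. The functions $g$ extend holomorphically to a fixed convex complex neighborhood of this ball. They are uniformly bounded there, by the expansion (4) applied to $F(a+xWz)$. Any locally uniform limit vanishes on the support of $x$, which contains a real open set, so it vanishes identically.

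By Montel's theorem, $g\to0$ locally uniformly. Its Taylor coefficients at the origin therefore tend to zero. For each fixed $x\in\mathbb R^K$ and $i\ge0$,

$$F^{(i)}(a)\int(xWz)^i\,dG-F^{(i)}(a^*)\int(xWz)^i\,dG_*=o(\Delta).$$

Since $F'>0$, the case $i=0$ gives $\eta=o(\Delta)$. Every form in $\mathcal A$ can be written as $xW(z_m-z_{m'})$. Condition (a) now gives

$$\int\psi(\alpha(W))\,d(G-G_*)=o(\Delta) \tag{6}$$

for every $\alpha\in\mathcal A$ and every polynomial $\psi$ of degree at most $2T$.

Consider

$$\Psi(W)=\sum_{\alpha\in\mathcal A}\prod_{j=1}^T\alpha(W-W_j^*)^2 .$$

By (c), it vanishes only at the true types. By (b), it is at least $c|W-W_j^*|^2$ near $W_j^*$. Compactness extends this bound to all of $V_j$. Hence (6) gives $\sum_j\operatorname{tr}\Sigma_j=o(\Delta)$.

Expanding (6) to first order in each cell now yields

$$\sum_j\Big[v_j\,\psi(\alpha_{kl}(W_j^*))+\alpha_{kl}(\mu_j)\,\psi'(\alpha_{kl}(W_j^*))\Big]=o(\Delta).$$

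By (b) and Hermite interpolation, these $2T$ values of $\psi$ and $\psi'$ can be prescribed freely. So every $v_j$ and $\mu_j$ is $o(\Delta)$. We conclude that $\Delta=o(\Delta)$, a contradiction. ∎

**Properties of $Q$.** Let $b\in\mathcal B$ and let $t>0$ be small. Place mass $g_j=\gamma_j+tv_j$ within $O(\sqrt t)$ of $W_j^*$, with conditional mean $W_j^*+t\mu_j/g_j$ and conditional covariance $t\Sigma_j/g_j$. Together with $\delta=\delta^*+t\eta$, this gives the error vector $tb+O(t^2)$. Letting $t\to0$ in Lemma 1 and (5), we obtain

$$c|b|\le\|h_b\|\le C|b|\qquad(b\in\mathcal B). \tag{7}$$

So the minimum defining $Q(v)$ is attained at some $b$ with $|b|\le C|v|$, and $Q(v)\asymp|v|^2$.

Replacing $\gamma$ by $\gamma'\to\gamma$ changes $\|h_b\|$ by $o(1)|b|$. By (7), $Q_{\gamma'}(v)/Q_\gamma(v)\to1$ uniformly in $v\ne0$. Finally, $Q_\gamma$ is convex and finite, hence continuous.

### A.2 On the Likelihood and the Prior

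Let $\ell_N(\delta,G)=\sum_n\log\big(f_{\delta,G}(y_n)/f_*(y_n)\big)$.

**Lemma 2.** *With probability tending to one, all pairs $(\delta,G)$ satisfy*

$$\ell_N\le O_P(1)\sqrt N\Delta-cN\Delta^2. \tag{8}$$

*All pairs with $\Delta\le c$ satisfy*

$$\Big|\ell_N+\frac N2\|f_{\delta,G}-f_*\|^2\Big|\le O_P(1)\sqrt N\Delta+(o_P(1)+C\Delta)N\Delta^2. \tag{9}$$

*The stochastic terms do not depend on $(\delta,G)$.*

*Proof.* Let $\mathcal F$ consist of the partial derivatives of $f$ of order at most two, at all parameter values, divided by $f_*$. It is a finite union of bounded classes that are Lipschitz in a parameter ranging over a compact Euclidean set. The same holds for the class of products of two members of $\mathcal F$. Such classes are Donsker [15, Example 19.7].

Put $r=f_{\delta,G}/f_*-1$, which has mean zero. By (4), we have $|r|\le C\Delta$ and

$$\Big|\sum_nr(y_n)\Big|\le O_P(1)\sqrt N\Delta,\qquad\Big|\frac1N\sum_nr(y_n)^2-\mathbb E_*r^2\Big|\le o_P(1)\Delta^2 .$$

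Inequality (8) follows from Lemma 1 and the bound $\log(1+r)\le r-cr^2$ on $[-1,C]$. Inequality (9) follows from $\log(1+r)=r-r^2/2+O(|r|^3)$. ∎

Put $\kappa=dT/4+(M-1)/2$.

**Lemma 3.** *Let $G$ give fixed positive weights $w_1,\dots,w_S$ to $W^1,\dots,W^S$. Fix labels $j(1),\dots,j(S)$, and let $0<r\le\min_j\gamma_j/2$. The prior probability that $\Delta\le r$ and $W^s\in V_{j(s)}$ for all $s$ is at most*

$$C^S\,r^{dS/2+2\kappa}\prod_s(Sw_s)^{-d/2}.$$

*Proof.* Let $g_j=\sum_{j(s)=j}w_s$. The event is empty unless $g_j\ge\gamma_j/2$ for every $j$.

Change variables to $\xi_s'=\sqrt{Sw_s}\,(W^s-W^*_{j(s)})$. The Jacobian is the product in the statement, and $\sum_s|\xi'_s|^2\le Sr$ on the event.

In group $j$, the component of $(\xi_s')$ along the unit vector $(\sqrt{w_s/g_j})_s$ equals $\sqrt{S/g_j}\,\mu_j$. Thus $dT$ orthonormal coordinates are bounded by $C\sqrt S\,r$.

The other $k=d(S-T)$ coordinates lie in a ball of radius $\sqrt{Sr}$. Its volume is at most

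$$e^S\int_{\mathbb R^k}e^{-|\xi|^2/r}\,d\xi=e^S(\pi r)^{k/2}.$$

Finally, $\delta$ lies within $r$ of $\delta^*$. The total power of $r$ is $dT+k/2+M-1=dS/2+2\kappa$. The remaining factors, including the prior densities, are at most $C^S$. ∎

### A.3 On the Cost of a Count Vector

*Proof of Theorem 1.* Write $B=B_N$ and $t=\sqrt{B/N}$.

**Step 1: the relevant scales.** We claim that

$$c\Lambda\le B=o(\Lambda\nu^{1/3}). \tag{10}$$

The lower bound follows from (3). For the upper bound, fix a small $\varepsilon'>0$. The integers $S$ with $\operatorname{dist}(S\gamma,\mathbb Z^T)<\varepsilon'$ have bounded gaps, because a rotation of a torus is uniformly recurrent. For large such $S$, the nearest integer vector is positive and sums to $S$. Choosing $S\sim(\varepsilon')^{2/3}\nu^{1/3}$ in (3) gives $B\le C(\varepsilon')^{2/3}\Lambda\nu^{1/3}$. This proves (10).

In particular, $B\to\infty$ and $t=o(\nu^{-1/3})$. For any fixed $A$, uniformly over $1\le S\le AB/\Lambda$, we have

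$$S=o(\nu^{1/3}),\qquad St=o(1). \tag{11}$$

In the same range, $S\log\log N$, $S\log(B/S)$ and $\log B$ are all $o(B)$. Therefore, for $t/\log N\le r\le At$,

$$e^{-\lambda_NS}\,C^{\pm S}\,r^{dS/2+2\kappa}=\exp\{-\operatorname{pen}_N(S)-\kappa\log N+o(B)\}. \tag{12}$$

**Step 2: a lower bound on the normalizing constant.** Let

$$Z_N=\sum_{S\ge1}e^{-\lambda_NS}\,\mathbb E_{\rm prior}\big[e^{\ell_N}\mid S\big].$$

Take an admissible $p$ of least cost, and put $S=|p|$ and $v=p/S-\gamma$. Then $S\le CB/\Lambda$ and $|v|\le Ct$. Let $b=(v,\eta,\mu,\Sigma)$ attain $Q(v)$, so that $|b|\le Ct$.

If the shares are rational, then $B=O(\Lambda)$ and $S$ is bounded. Since $v\to0$, we eventually have $v=0$ and $b=0$. If some share is irrational, then $v\to0$ forces every $p_j$ to tend to infinity.

Fix labels with counts $p$. In either case, for large $N$ there are vectors $\zeta_s$ with

$$\sum_{j(s)=j}\zeta_s=0,\qquad\sum_{j(s)=j}\zeta_s^{\otimes2}=S\Sigma_j .$$

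In the rational case, take them all zero. In the irrational case, use $d$ opposite pairs along the eigenvectors of $\Sigma_j$ and set the others to zero.

Put $\xi_s^0=(S/p_{j(s)})\mu_{j(s)}+\zeta_s$, so that $\sum_s|\xi_s^0|^2=O(St)$. The parameters $\delta^*+\eta$ and $W^*_{j(s)}+\xi_s^0$ have error vector $b+O(t^2)$.

We perturb these parameters on the scale $\tau=t/\log N$. Move $\delta$ by at most $\tau$. In each group, choose an orthonormal basis of $\mathbb R^{p_j}$ that starts with the constant direction. Move the $d$ coordinates in that direction by at most $\tau$, and all other coordinates by at most $\sqrt\tau$.

The perturbation of the types has squared norm $O(S\tau)$. It changes $\mu_j$ by $O(\tau)$. By Cauchy–Schwarz, it changes $\Sigma_j$ by $O(\sqrt{t\tau})=o(t)$. Every fitted type stays within $O(\sqrt{St})=o(1)$ of its true type, so it lies in the correct cell. The resulting set has prior probability at least $c^S\tau^{dS/2+2\kappa}$.

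On this set, (5) gives $\|f_{\delta,G}-f_*\|^2=Q(v)+o(t^2)$. Then (9) gives $\ell_N=-NQ(v)/2+o_P(B)$. By (12),

$$Z_N\ge\exp\{-B-\kappa\log N-o_P(B)\}. \tag{13}$$

In particular, there is a constant $A_0$ such that $Z_N\ge e^{-A_0B}$ with probability tending to one.

**Step 3: large errors and large $S$.** By (8), with probability tending to one, $\ell_N\le-cA_1^2B/2$ whenever $\Delta>A_1t$. For a large constant $A_1$, this region contributes at most $Ce^{-2A_0B}$ to $Z_N$.

On the region $\Delta\le A_1t$, inequality (8) gives $\ell_N\le o_P(B)$. Apply Lemma 3 with $w_s=1/S$ and sum over the $T^S$ labelings. For large $N$ and all $S$,

$$e^{-\lambda_NS}\Pr(\Delta\le A_1t\mid S)\le\big(Ce^{-\lambda_N}t^{d/2}\big)^S\le e^{-c\Lambda S}.$$

The last step uses $t\to0$ when $\lambda_N\ge\log N$, and $t\le N^{-1/4}$ otherwise. So for a large constant $A_2$, the values $S>A_2B/\Lambda$ also have vanishing posterior probability.

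**Step 4: the remaining region.** Suppose that $\Delta\le A_1t$ and $S\le A_2B/\Lambda$. By (11), $p$ is admissible, and every fitted type is within $\sqrt{S\Delta}=o(1)$ of a true type. By (5), (9) and the definition of $Q$,

$$\ell_N\le-\frac N2Q(p/S-\gamma)+o_P(B)$$

uniformly on this region. Where $\operatorname{cost}_N(p)>(1+\varepsilon)B$, it follows that

$$\ell_N\le-(1+\varepsilon)B+\operatorname{pen}_N(S)+o_P(B).$$

By Lemma 3 and (12), each $S$ contributes at most $\exp\{-(1+\varepsilon)B-\kappa\log N+o_P(B)\}$ to this part of $Z_N$. There are $O(B)$ values of $S$. Dividing by (13) leaves at most $\exp\{-\varepsilon B+o_P(B)\}$, which tends to zero in probability. ∎

*Proof of Remark 1.* For $S\le N$, a uniform assignment is onto with probability at least $S!/S^S\ge e^{-S}$. Conditioning the prior on this event therefore multiplies the likelihood by at most $e^S$. Steps 3 and 4 absorb this factor into $C^S$, with one adjustment in the region $\Delta>A_1t$.

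To treat that region, divide it into the shells $r/2<\Delta\le r$, with $r=2^iA_1t$ and $i\ge1$. For $r$ below a small constant $r_1$, Lemma 3 gives $\sum_Se^S\Pr(\Delta\le r\mid S)\le C$. These shells are therefore handled by (8) as before. On the rest of the region, $\Delta\ge r_1/2$ and $\ell_N\le-c_1N$. The values $S\le c_1N/2$ then contribute at most $Ce^{-c_1N/2}$, which is negligible because $B=o(N)$.

It remains to treat $S>c_1N/2$, where we bound the marginal likelihood directly. By de Finetti-type averaging the assignments are no longer independent, so we use a test. The types $W^s$ are independent draws from the uniform law $G_u$ on $\Theta$. By Lemma 1, $f_{\delta,G_u}$ stays a fixed distance from $f_*$ for all $\delta$. By compactness, there are finitely many bounded functions of $y$ such that, for each $\delta$, one of them has expectations under $f_{\delta,G_u}$ and $f_*$ that differ by at least $3c_2$.

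Let $E$ be the event that all their sample means are within $c_2$ of their expectations under $f_*$. Then $\Pr_*(E)\to1$. Under unrestricted uniform assignment with $S>c_1N/2$, for any fixed $\varepsilon'>0$ there is a $k$ such that, except with probability $e^{-2N}$, at most $\varepsilon'N$ agents belong to groups larger than $k$. Indeed, such agents occupy at most $N/k$ groups, so a union bound over the sets of agents and groups gives at most $4^N(2/(c_1k))^{\varepsilon'N}$. After conditioning on the assignment being onto, the exceptional probability is at most $e^{-N}$.

Given $\delta$ and the assignment, different groups produce independent data under the prior. Choose $\varepsilon'$ small and apply Hoeffding's inequality to the groups of size at most $k$. The prior predictive probability of $E$ is then at most $e^{-cN}$. This probability equals the $f_*$-expectation of the marginal likelihood ratio on $E$. By Markov's inequality and $B=o(N)$, these values of $S$ are negligible too.

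For the lower bound, consider the parameters in Step 2. Given these parameters and the data, the unrestricted model assigns agents independently, to each type with probability at least $c/S$. The assignment is onto with probability at least $1-Se^{-cN/S}\to1$. So (13) is unchanged.

For the second statement of the remark, every partition has marginal likelihood between $c^N$ and $1$. Put $k=\lceil N/\log N\rceil$. There are at least $k^{N-k}\ge(k/C)^N$ partitions with $k$ groups, and at most $(\varepsilon k)^N$ partitions with at most $\varepsilon k$ groups. Hence $\Pr(S\le\varepsilon k\mid D)\le(C\varepsilon)^N$, which tends to zero for small $\varepsilon$. ∎

### A.4 On Rational Approximation and the Limit Law

Call an admissible $p$ *near-optimal* if $\operatorname{cost}_N(p)\le(1+\varepsilon)B_N$, where $0<\varepsilon\le1/2$ is fixed. By Theorem 1, it suffices to describe these vectors. Write $S=|p|$ and $v=p/S-\gamma$.

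*Proof of Theorem 2.* (a) We have $B_N\le\operatorname{cost}_N(q\gamma)=O(\Lambda)$. Near-optimal vectors therefore have bounded $S$, and eventually $v=0$. So $p=kq\gamma$ for a bounded positive integer $k$. Its cost is $(k+o(1))\operatorname{cost}_N(q\gamma)$, which forces $k=1$.

(b) By (3) and (10), near-optimal vectors satisfy $S=o(\nu^{1/3})$ and $v\to0$. Irrationality forces $S\to\infty$.

(c) Let $R=\nu^{(T-1)/(3T-1)}$, so that $\nu=R^{1+2T/(T-1)}$. By the Borel–Cantelli lemma, almost every $\gamma$ satisfies

$$|p-S\gamma|\ge c_{\varepsilon'}S^{-1/(T-1)-\varepsilon'} \tag{14}$$

for every $\varepsilon'>0$ and every integer vector $p$ with sum $S\ge1$.

Dirichlet's theorem supplies such a vector with $S\le R$ and $|p-S\gamma|\le CR^{-1/(T-1)}$. By (14), it has $S\ge R^{1-o(1)}$. It is admissible for large $N$, and (3) gives $B_N\le\Lambda R^{1+o(1)}$.

Every near-optimal vector thus satisfies

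$$S\le R^{1+o(1)},\qquad|v|\le R^{-T/(T-1)+o(1)}.$$

Combining each of these bounds with (14) gives the matching lower bound on the other quantity.

(d) Bounded partial quotients mean that (14) holds with $\varepsilon'=0$. With $R=\nu^{1/5}$, the preceding argument gives $B_N\asymp\Lambda R$. It also gives $S\asymp R$ and $|p_1-S\gamma_1|\le C/R$ for near-optimal vectors. The constants do not depend on $\varepsilon$.

Suppose that a fraction $p_1'/S'$ with $S'<S$ lies between $\gamma_1$ and $p_1/S$, allowing equality with the latter. Then $p'=(p_1',S'-p_1')$ is admissible. By homogeneity, its $Q$-term is no larger than that of $p$.

The numbers $p_1'-S'\gamma_1$ and $p_1-S\gamma_1$ have the same sign, and the first is smaller in absolute value. Therefore

$$\frac c{S-S'}\le\big|(p_1-p_1')-(S-S')\gamma_1\big|\le\frac CR .$$

So $S-S'\ge cR$. The derivative of $\operatorname{pen}_N$ is at least $c\Lambda$ on $[1,\sqrt N]$, and hence $\operatorname{cost}_N(p')\le\operatorname{cost}_N(p)-cB_N$. For small $\varepsilon$ this is less than $B_N$, a contradiction.

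Thus $p_1/S$ is in lowest terms, and no fraction of smaller denominator separates it from $\gamma_1$. It must lie on the Stern–Brocot path to $\gamma_1$, since otherwise its last ancestor on that path would be such a fraction. This path consists of the convergents and intermediate fractions [7, §§4.5 and 6.7]. ∎

*Proof of Remark 3.* Choose consecutive convergent denominators $q<q'$ with $q\to\infty$ and $\log q'/\log q\to\infty$. Choose $N$ with $\nu\asymp(qq')^3$. By (3), the convergent with denominator $q'$ has cost $O(\Lambda q')$.

The convergent with denominator $q$ has error between $1/(2qq')$ and $1/(qq')$. Any different fraction with denominator $S\le q'/2$ is at distance at least $2/(qq')$ from it. So every vector with $S\le q'/2$ has $|v|\ge1/(2qq')$ and cost at least $c\Lambda qq'$. Near-optimal vectors therefore have $S>q'/2=N^{1/3-o(1)}$. ∎

*Proof of Theorem 3.* Consider the lattice of covolume one

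$$\mathcal L_R(\gamma)=\Big\{\Big(\frac SR,\ R^{\frac1{T-1}}(p_j-S\gamma_j)_{j<T}\Big):\ S,p_1,\dots,p_{T-1}\in\mathbb Z\Big\}.$$

We use the equidistribution of expanding horospheres in the following form (see [9]). If $\gamma$ has a density, then $(\gamma,\mathcal L_R(\gamma))$ converges in distribution to $(\gamma,\mathcal L)$ as $R\to\infty$, where $\mathcal L$ is Haar distributed and independent of $\gamma$.

An admissible $p$ corresponds to a lattice point $(\sigma,\omega)$ with $v=R^{-T/(T-1)}\omega/\sigma$. Its normalized cost is

$$\frac{\operatorname{cost}_N(p)}{R\log N}=\frac{Q_\gamma(\omega)}{2\sigma^2}+\sigma\,\frac{\lambda+\frac d4\log(N/(\sigma R))}{\log N}. \tag{15}$$

This converges to $\Phi_\gamma(\sigma,\omega)$, locally uniformly in $(\gamma,\sigma,\omega)$ with $\sigma>0$. For admissible vectors it is at least $c(|\omega|^2/\sigma^2+\sigma)$, locally uniformly in $\gamma$. Its sublevel sets, and those of $\Phi_\gamma$, therefore lie in sets of the form

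$$\{0<\sigma\le C,\ |\omega|\le C\sigma\}. \tag{16}$$

In particular, $\Phi_\gamma$ attains its minimum on every lattice.

We next show that ties have probability zero. Almost surely, distinct points of $\mathcal L$ have distinct first coordinates. The maps $(\sigma,\omega)\mapsto(e^u\sigma,e^{-u/(T-1)}\omega)$ preserve Haar measure. Along this flow, the difference between the values of $\Phi_\gamma$ at two points has the form

$$A_1e^{-2Tu/(T-1)}+A_2e^u,\qquad A_2\ne0 .$$

It vanishes for at most one $u$. There are countably many pairs of points, so Fubini's theorem and invariance prove the claim.

By Skorokhod representation, we may assume that the shares and the lattices converge almost surely. The lattices are then $g_N\mathcal L$ for matrices $g_N\to I$. Only finitely many points of $\mathcal L$ have images in a given set (16). For large $N$ these points have $\sigma>0$, since the closure of (16) meets $\sigma=0$ only at the origin.

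Conversely, the image of each point of $\mathcal L$ with $\sigma>0$ is eventually admissible, and its normalized cost converges to its value under $\Phi_\gamma$. It follows that the minimizer converges, and so do the two smallest values of (15). This proves the limit law.

The ratio of the second smallest cost to the smallest converges in distribution to a variable that exceeds one almost surely. So the probability that $\hat p_N$ is the only near-optimal vector tends to one as $N\to\infty$ and then $\varepsilon\to0$. Theorem 1 holds for every $\gamma$, and by dominated convergence it holds jointly over $\gamma$ and the data. This proves the first assertion. ∎

### A.5 On Dirichlet Shares

*Proof of Theorem 4.* Write $a=a_N$, and fix labels with positive counts $p$. The group totals $g$ have the Dirichlet$(ap)$ law. The proportions $\rho_s=w_s/g_{j(s)}$ form symmetric Dirichlet vectors that are independent of each other and of $g$.

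In a group of size $k$, write $\rho_s=X_s/X$, where the $X_s$ are independent Gamma$(a)$ variables with sum $X$. The vector $\rho$ is independent of $X$, and Jensen's inequality gives $\mathbb EX^{-kd/2}\ge(ka)^{-kd/2}$. Therefore

$$\mathbb E\prod_s(k\rho_s)^{-d/2}\le\Big(a^{d/2}\,\frac{\Gamma(a-d/2)}{\Gamma(a)}\Big)^k\le C^k$$

uniformly in $a\ge d$.

For small $r$, the event $\Delta\le r$ implies $|g-\gamma|\le r$ and $Sw_s\ge c\,p_{j(s)}\rho_s$. By Lemma 3, the prior probability of these labels together with $\Delta\le r$ is at most

$$C^S\,r^{dS/2+2\kappa}\,\Pr(|g-\gamma|\le r). \tag{17}$$

For fixed $p$, Stirling's formula shows that the log density of $g$ near $\gamma$ is

$$-a\sum_jp_j\log\frac{p_j}{Sg_j}+O(1+\log a).$$

Put $\kappa'=\kappa+(T-1)/2$. For $r=N^{-1/2+o(1)}$, expression (17) then equals

$$N^{-J_\theta(p)-\kappa'+o(1)}. \tag{18}$$

For a matching lower bound, take $r=N^{-1/2}$ and any weights with $|g-\gamma|\le r$. Let $|\delta-\delta^*|\le r$. In each group, expand the deviations $W^s-W_j^*$ in an orthonormal basis whose first vector is proportional to $(w_s)$. Bound the $d$ coordinates in that direction by $r$, and the others by $\sqrt r$. On this set $\Delta=O(r)$, so $\ell_N=O_P(1)$ by (9). Its prior probability is of the order (18). The normalizing constant is therefore at least

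$$N^{-\min J_\theta-\kappa'-o_P(1)}.$$

Now take $r=A\sqrt{\log N/N}$ with $A$ large. By (8), the region $\Delta>r$ is negligible, and $\ell_N\le o_P(\log N)$ on its complement. Bound the last factor of (17) by one and sum over labelings. This shows that values of $S$ above a large constant are negligible. Finitely many count vectors remain, and (18) excludes those that do not minimize $J_\theta$.

By the definition of $\theta^*$, the vector $\mathbf 1$ is the unique minimizer when $\theta<\theta^*$, and it is not a minimizer when $\theta>\theta^*$. It is the only positive vector with $|p|=T$.

Finally, $H\ge0$, and $H(\mathbf 1)=0$ exactly when the shares are equal. In that case $\theta^*=\infty$. Otherwise $\theta^*\ge d/(4H(\mathbf 1))>0$. Rounding $S\gamma$ gives vectors with

$$H(p)\le\sum_j\frac{(p_j-S\gamma_j)^2}{S\gamma_j}=O(1/S),$$

so $\theta^*$ is finite. ∎

### A.6 An Example Outside Ranking Data

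In the no-admixture model [13] with $d$ biallelic diploid loci, a type is a vector $W\in[0,1]^d$ of allele frequencies. An observation consists of independent Binomial$(2,W_l)$ counts. There is no parameter $\delta$, so $\kappa=dT/4$.

Suppose that $d\ge T$, and that at each locus the true frequencies are distinct and lie in $(0,1)$. The smoothness and positivity requirements of Remark 2 hold. It remains to prove the lower bound in Lemma 1.

Any polynomial of degree at most two in each coordinate is a linear combination of the functions $W\mapsto f(y;W)$. Its integral against $G-G_*$ is therefore $O(\|f_G-f_*\|)$. Apply this to

$$\Psi(W)=\sum_{l_1,\dots,l_T\ \text{distinct}}\ \prod_{j=1}^T\big(W_{l_j}-W^*_{j,l_j}\big)^2 .$$

Suppose that $W$ is not a true type, and join type $j$ to each locus at which $W$ differs from $W_j^*$. Every type has a neighbor, and any two types together are joined to all $d$ loci. Hall's theorem gives a matching of the types to distinct loci, so $\Psi(W)>0$. Near $W_j^*$ we have $\Psi\ge c|W-W_j^*|^2$. This bounds $\sum_j\operatorname{tr}\Sigma_j$ by $C\|f_G-f_*\|$.

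Next, for distinct loci $l$ and $(l_i)_{i\ne j}$, use the polynomial

$$(W_l-W^*_{j,l})\prod_{i\ne j}(W_{l_i}-W^*_{i,l_i})^2 .$$

It vanishes at every true type. Its gradient vanishes at each $W_i^*$ with $i\ne j$, and at $W_j^*$ it is a nonzero multiple of the $l$th unit vector. This bounds the $l$th coordinate of $\mu_j$. Omitting the first factor then bounds $v_j$.

Hence Lemma 1 holds, and Theorems 1–4 apply to this model. ∎
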